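\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tC}{\widetilde C}

\title{Problem-Parameter-Free Escape from Saddle Points\\ in Decentralized Bilevel Optimization}
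\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free bilevel methods choose their stepsizes from observed gradients, and their guarantees stop at first-order stationarity. We show that the decentralized method AdaSDBO can in fact converge to the global \emph{maximizer} of the objective from an open set of initial points. We then propose \textbf{RulerDBO}, a single-loop decentralized method that finds approximate second-order stationary points without knowing any problem constant, network constant, target accuracy or horizon. We assume exact derivatives, strongly convex lower-level functions, the usual Lipschitz conditions for second-order bilevel analysis, and contractive doubly stochastic mixing, which may be directed and time-varying. No bound on data heterogeneity is imposed. With high probability, after $\tO(\epsilon^{-2})$ rounds, every agent has held a point with $\|\nabla\Phi\|\le\epsilon$ and $\nabla^2\Phi\succeq-\sqrt\epsilon\,I$ in at least $90\%$ of the rounds. The bound is polynomial in the unknown constants and polylogarithmic in the dimension. Its order in $\epsilon$ is that of tuned, centralized, double-loop perturbed hypergradient descent.
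\end{abstract}

\section{Introduction}

In bilevel optimization, one minimizes a function $\Phi$ whose value depends on the solution of a second optimization problem. Hyperparameter selection and meta-learning are standard examples. When the data are spread over a network, single-loop methods are attractive because each round needs a constant number of derivative evaluations and exchanges with neighbors \cite{dagreou,dong}.

The stepsizes of these methods must respect thresholds set by the smoothness, the strong convexity and the spectral gap. Zhai, Yan and Zhang \cite{zhai} asked whether a single-loop decentralized method can do without these constants and still perform like a tuned one. Their method AdaSDBO uses accumulated gradient norms, and they measure its performance by $\|\nabla\Phi\|$.

Tuned methods deliver more than a small gradient. With random perturbations, they escape the saddle points of $\Phi$ at only a logarithmic extra cost \cite{huang,chen}. An adaptive method need not inherit this property. It reduces its stepsizes until the iteration is stable, and a single-loop iteration can be stable at a local maximum of $\Phi$. There the gradients decay geometrically, the accumulators stop growing, and small perturbations die out. This leads to the following question.

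\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Can a single-loop decentralized bilevel method reach second-order stationarity at the rate of tuned perturbed gradient descent, with no knowledge of the problem or of the network?}}}
\end{center}

\subsection{Main Contributions}

We answer this question affirmatively, under the assumptions of Sections~\ref{sec:model} and~\ref{sec:assumptions}.
\begin{itemize}
\item \textbf{A parameter-free second-order guarantee.} RulerDBO finds $\epsilon$-second-order stationary points in $\tO(\epsilon^{-2})$ rounds with high probability (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The dimension enters only through logarithms. If $\Phi$ is coercive and its stationary points are nondegenerate, all agents converge almost surely to one strict local minimizer. To our knowledge, this is the first parameter-free second-order complexity bound for bilevel optimization, even for a single agent.
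\item \textbf{A mechanism that does not need to detect a bad stepsize.} The method combines adaptive stepsizes with a fixed schedule of slow blocks at every scale. The adaptive part bounds the sum of squared steps by a constant. A sufficiently slow block that starts at negative curvature spends part of this budget. The method never learns which blocks were slow enough.
\item \textbf{Failure without slow blocks.} AdaSDBO can be attracted by a global maximizer (Proposition~\ref{prop:ada}). For gradient tracking with fixed stepsizes, equal for the two inner variables, all strict saddles of all problems are linearly unstable if and only if the mixing matrix is symmetric (Theorem~\ref{thm:network}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Bounds as stated in the cited works. First order means $\|\nabla\Phi\|\le\epsilon$. Second order adds $\nabla^2\Phi\succeq-\mathcal O(\sqrt\epsilon)I$ and assumes one more Lipschitz derivative. The $\epsilon$ of \cite{zhai} is our $\epsilon^2$.}
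\label{tab}
\begin{tabular}{lccccc}
\toprule
Algorithm & Single-loop & Decentralized & Parameter-free & Order & Complexity\\
\midrule
SLDBO \cite{dong} & yes & yes & no & first & $\mathcal O(\epsilon^{-2})$\\
S-TFBO \cite{yangtf} & yes & no & yes & first & $\tO(\epsilon^{-2})$\\
AdaSDBO \cite{zhai} & yes & yes & yes & first & $\tO(\epsilon^{-2})$\\
Perturbed AID \cite{huang} & no & no & no & second & $\tO(\epsilon^{-2})$\\
PRAHGD \cite{yangacc} & no & no & no & second & $\tO(\epsilon^{-7/4})$\\
\textbf{RulerDBO} & yes & yes & yes & second & $\tO(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Adaptive Bilevel Methods.} Yang et al.\ \cite{yangtf} introduced centralized tuning-free methods built on AdaGrad-Norm \cite{ward}, and AdaSDBO uses a similar stepsize hierarchy over a network. Other work adapts to the noise level \cite{gong} or treats Polyak--\L ojasiewicz lower levels \cite{shi}. All of these guarantees are first-order.

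\textbf{Second-Order Stationarity.} Huang et al.\ \cite{huang} and Chen et al.\ \cite{chen} extended perturbed gradient descent \cite{jin} to bilevel problems, and Yang et al.\ \cite{yangacc} gave an accelerated method. These methods are centralized and use tuned inner loops. Bi et al.\ \cite{bi} study cubic-regularized Newton methods, including a single-loop one, that estimate $\nabla^2\Phi$ explicitly. Appendix~\ref{app:related} lists the earlier ideas that we use.

\subsection{Comparisons with Prior Approaches}

Table~\ref{tab} summarizes the comparison. Relative to the parameter-free methods, RulerDBO strengthens the guarantee to second order at the same power of $\epsilon$. It also needs no projection set for the auxiliary variable. Relative to perturbed AID, it removes the inner loops, the central access to data and the tuning. Accelerated and Newton-type methods have better exponents, and we do not claim optimality in $\epsilon$.

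\section{Algorithm Development}

\subsection{Problem Model}\label{sec:model}

A network of $n$ agents solves
\[
\min_{x\in\R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\R^q}l(x,y),
\]
where $f=\frac1n\sum_if_i$ and $l=\frac1n\sum_il_i$. Agent $i$ knows only $f_i$ and $l_i$. In round $t$ it receives messages from the agents $j$ with $w_{ij,t}>0$.

\begin{assumption}\label{as:net}
The matrices $W_t=(w_{ij,t})$ are fixed in advance, nonnegative and doubly stochastic. They satisfy $\|W_t-\mathbf J\|_2\le\rho<1$, where $\mathbf J=\one\one^\top/n$.
\end{assumption}

Write $u=(x,y,v)$, where $v\in\R^q$ is an auxiliary variable. We use the usual local directions $g_i=(g_i^x,g_i^y,g_i^v)$ \cite{dagreou}:
\[
g_i^x=\nabla_xf_i-\nabla^2_{xy}l_i\,v,\qquad g_i^y=\nabla_yl_i,\qquad g_i^v=\nabla^2_{yy}l_i\,v-\nabla_yf_i .
\]
Let $v^*(x)=[\nabla_{yy}^2l]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$, and let $u^*(x)=(x,y^*(x),v^*(x))$. The hypergradient formula \cite{ghadimi} reads
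\begin{equation}\label{eq:hyper}
\frac1n\sum_{i=1}^ng_i(u^*(x))=(\nabla\Phi(x),0,0).
\end{equation}
Bold letters stack the agents' vectors, a bar denotes their average, and $\bu^\perp=\bu-\one\otimes\bar u$. Mixing matrices act on the agent index. Norms are Euclidean norms or the induced operator norms.

\subsection{Algorithm Development}

Algorithm~\ref{alg} has three components.

\textbf{Adaptive Stepsizes Design.} With heterogeneous data, the local directions need not vanish at a solution. Each agent therefore accumulates the squared norm of a tracked direction $s_{i,t}$ \cite{nedic,dong}. The variables $y$ and $v$ use an AdaGrad-Norm stepsize $\beta$, and $x$ uses $\alpha=\beta^{3/2}$. Reducing $\beta$ thus also reduces the ratio $\alpha/\beta$.

\textbf{Addressing Stepsize Inconsistencies.} Each agent rounds the square root of its accumulator up to a power of two, called its \emph{level}. It adopts the largest level that it receives. We will show that levels differ in only finitely many rounds.

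\textbf{Slow Blocks.} Rounds are grouped into consecutive blocks $b=1,2,\dots$ of length $N_b=\lceil b^{1/3}\rceil$. In block $b$, the stepsize $\beta$ is divided by
\[
\tau_b:=\max\{2^j:\ 4^j\text{ divides }b\}.
\]
Like the marks on a ruler, the sequence $1,1,1,2,1,1,1,2,1,1,1,2,1,1,1,4,\dots$ returns regularly to every scale. Three quarters of the blocks run at full speed. Each block after the first starts with a small random kick.

\begin{algorithm}[t]
\caption{RulerDBO: procedure at agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} any $u_{i,0}$; $d_{i,0}=0$, $a_{i,-1}=1$, $m_{i,-1}=2$; any common kick size $\sigma\in(0,1]$.
\FOR{$t=0,1,2,\dots$, with $b$ the block containing $t$}
\STATE If $t$ starts block $b\ge2$, add to $x_{i,t}$ an independent uniform sample from $\frac{\sigma}{b^2\sqrt p}[-1,1]^p$.
\STATE $s_{i,t}=d_{i,t}+g_i(u_{i,t})$ and $a_{i,t}=a_{i,t-1}+\|s_{i,t}\|^2/\tau_b^2$.
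\STATE Send $(u_{i,t},s_{i,t},m_{i,t-1})$ to the neighbors.
\STATE Let $m_{i,t}$ be the least power of two that is at least $\sqrt{a_{i,t}}$, $m_{i,t-1}$ and every received $m_{j,t-1}$.
\STATE $\beta_{i,t}=1/(\tau_bm_{i,t})$, \ $\alpha_{i,t}=\beta_{i,t}^{3/2}$, \ $\eta_{i,t}=\operatorname{diag}(\alpha_{i,t}I_p,\beta_{i,t}I_{2q})$.
\STATE $u_{i,t+1}=\sum_jw_{ij,t}u_{j,t}-\eta_{i,t}s_{i,t}$ and $d_{i,t+1}=\sum_jw_{ij,t}s_{j,t}-g_i(u_{i,t})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, $\bu_t$ is the iterate after the kick, if there is one, and $\tau(t)$ is the factor of the block containing $t$. While the levels are equal and constant within a block, the method follows the \emph{frozen iteration}
\begin{equation}\label{eq:frozen}
\bs_k=\bd_k+\bg(\bu_k),\qquad \bu_{k+1}=W_k\bu_k-\eta\bs_k,\qquad \bd_{k+1}=W_k\bs_k-\bg(\bu_k),
\end{equation}
with a common $\eta=\operatorname{diag}(\alpha I_p,\beta I_{2q})$, on the space $\{(\bu,\bd):\bar d=0\}$. Both Algorithm~\ref{alg} and \eqref{eq:frozen} satisfy
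\begin{equation}\label{eq:track}
\bar s_t=\frac1n\sum_ig_i(u_{i,t}),\qquad \bs_{t+1}=W_t\bs_t+\bg(\bu_{t+1})-\bg(\bu_t).
\end{equation}

\section{Theoretical Analysis}

\subsection{Technical Challenges}
\begin{itemize}
\item \textbf{Stepsizes that stay too large.} The levels can stop growing before the stepsizes meet the thresholds of a tuned analysis. Forcing $\beta$ to decay like a power of $t$ would cost a power of $T$ in our bounds. Forcing a logarithmic decay would take exponentially long to meet the thresholds.
\item \textbf{Errors that depend on the trajectory.} A double-loop method can make its hypergradient error negligible. Here the error has its own dynamics, and just after a kick it can be as large as the kick.
\item \textbf{Dimension dependence.} A kick has only a small component along a given direction of negative curvature. The linearized iteration is nonsymmetric and time-varying, so we must show that the other components cannot cancel its growth.
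\end{itemize}

\subsection{Assumptions and Definitions}\label{sec:assumptions}

\begin{assumption}\label{as:one}
Each $f_i$ and $l_i$ is twice continuously differentiable, and $l_i(x,\cdot)$ is $\mu$-strongly convex. The maps $f_i$, $\nabla f_i$, $\nabla l_i$ and $\nabla^2l_i$ are $L$-Lipschitz, and $\Phi^*:=\inf\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:two}
The derivatives $\nabla^2f_i$ and $\nabla^3l_i$ exist and are $L$-Lipschitz.
\end{assumption}

Assumption~\ref{as:one} is the standard first-order setting \cite{dong}. Assumption~\ref{as:two} makes $\nabla^2\Phi$ Lipschitz, as in \cite{huang}. The algorithm does not evaluate the derivatives that it mentions.

\begin{definition}
Let $\nu(x):=\max\{0,-\lambda_{\min}(\nabla^2\Phi(x))\}$. A point $x$ is an \emph{$\epsilon$-second-order stationary point} if $\|\nabla\Phi(x)\|\le\epsilon$ and $\nu(x)^2\le\epsilon$. It is a \emph{strict saddle} if $\nabla\Phi(x)=0$ and $\nu(x)>0$.
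\end{definition}

Let $\Gamma\ge2$ be an upper bound for
\[
n,\quad L,\quad \frac1\mu,\quad \frac1{1-\rho},\quad \Phi(\bar x_0)-\Phi^*,\quad \max_i\|u_{i,0}-u^*(\bar x_0)\|,\quad \max_i\|g_i(u_{i,0})\| .
\]
The letter $C$ denotes a deterministic quantity bounded by an absolute power of $\Gamma$, and it may change from line to line. In the proofs, $O(a)$ denotes a vector of norm at most $Ca$. Neither hides any dependence on $p$, $q$ or $T$.

\subsection{Theoretical Results}

The first lemma holds for every realization of the kicks. Call a round \emph{synchronized} if all $m_{i,t}$ are equal.

\begin{lemma}[\textbf{Finite Movement}]\label{lem:energy}
Under Assumptions~\ref{as:net} and~\ref{as:one}, all levels are at most $C$, at most $C$ rounds are not synchronized, and $\Phi(\bar x_t)-\Phi^*\le C$ for all $t$. Moreover,
\begin{gather}
\sum_{t\ge0}\big(\|\bu_{t+1}-\bu_t\|^2+\|\bu_t^\perp\|^2\big)\le C,\label{eq:move}\\
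\sum_{t\ge0}\tau(t)^{-3/2}\big(\|\nabla\Phi(\bar x_t)\|^2+\|\bu_t-\one\otimes u^*(\bar x_t)\|^2+\|\bs_t\|^2\big)\le C.\label{eq:resid}
\end{gather}
\end{lemma}

The second lemma concerns slow stepsizes. Two trajectories that start apart along the most negative curvature direction cannot both stay close, unless their initial distance is exponentially small.

\begin{lemma}[\textbf{Escape in a Slow Block}]\label{lem:escape}
Under Assumptions~\ref{as:net}, \ref{as:one} and~\ref{as:two}, there is $C_1\in[2,C]$ with the following property. Let $\nu=\nu(x^\circ)>0$, and let $e$ be a unit eigenvector of $\nabla^2\Phi(x^\circ)$ for the eigenvalue $-\nu$. Let $\iota\ge1$ and
\[
\beta\le(C_1\iota)^{-2},\qquad \alpha=\beta^{3/2},\qquad K=\Big\lceil\frac{\iota}{\alpha\nu}\Big\rceil,\qquad \varrho=\frac{\nu}{C_1\iota},
\]
and suppose $\ln(K+1)\le\iota$. Consider two trajectories of \eqref{eq:frozen} with the same mixing matrices, with $\bd_0=\bd_0'$, and with $\bu_0-\bu_0'=\one\otimes(re,0,0)$ for some $r\ge0$. If $\bu_k$ and $\bu_k'$ are within distance $\varrho$ of $\one\otimes u^*(x^\circ)$ for all $0\le k\le K$, then $r\le4\cdot2^{-\iota}$.
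\end{lemma}

Together the two lemmas give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:net} and~\ref{as:one}, for every realization of the kicks and all $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\max_i\|\nabla\Phi(x_{i,t})\|\le\frac{\Gamma^c}{\sqrt T}.
\]
\item[(b)] Suppose that Assumption~\ref{as:two} also holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$ simultaneously,
\[
\frac1T\sum_{t=0}^{T-1}\max_i\nu(x_{i,t})^2\le\frac{\Gamma^c}{\sqrt T}\,\ln^c\frac{3pT}{\sigma\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds concern the agents' own iterates, so no final averaging is needed. By \eqref{eq:resid}, the mean of $\|\nabla\Phi(\bar x_t)\|^2$ over the full-speed rounds among the first $T$ is $\mathcal O(1/T)$.
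\end{remark}

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{as:net}, \ref{as:one} and~\ref{as:two} hold.
\begin{enumerate}
\item[(a)] There is an absolute constant $c'$ such that the following holds with probability at least $1-\delta$. For all $\epsilon\in(0,1)$ and all
\[
T\ge\frac{\Gamma^{c'}}{\epsilon^2}\ln^{c'}\frac{3p}{\sigma\delta\epsilon},
\]
every agent holds an $\epsilon$-second-order stationary point in at least $90\%$ of the first $T$ rounds.
\item[(b)] If $\Phi$ is coercive and $\nabla^2\Phi$ is nonsingular at every stationary point, then almost surely all $x_{i,t}$ converge to a common strict local minimizer of $\Phi$.
\end{enumerate}
\end{corollary}

\section{Failure without Slow Blocks}

We first consider AdaSDBO \cite[Algorithm 1]{zhai}. It takes a local step along $-g_i$, averages the iterates and the accumulators with a fixed matrix $W$, and projects $v$ onto a set $\mathcal V$. Its stepsizes for $x,y,v$ are
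\[
\frac{\gamma}{m^x\max(m^y,m^v)},\qquad \frac{\gamma}{m^y},\qquad \frac{\gamma}{\max(m^y,m^v)}.
\]
Each squared accumulator starts at $m_0^2$ and grows by the squared norm of the corresponding direction.

\begin{proposition}\label{prop:ada}
Let $\gamma,m_0>0$, and let $\mathcal V$ contain a neighborhood of $0$. There is a problem with $n=2$ and $p=q=1$, satisfying Assumptions~\ref{as:net}, \ref{as:one} and~\ref{as:two}, on which AdaSDBO converges linearly to the unique global maximizer of $\Phi$ from a nonempty open set of initial points.
\end{proposition}

One might hope that gradient tracking removes this failure. The answer depends on the network.

\begin{theorem}\label{thm:network}
Let $W_t\equiv W$ satisfy Assumption~\ref{as:net}, and fix any $\alpha,\beta>0$ in \eqref{eq:frozen}. Consider problems that satisfy Assumptions~\ref{as:one} and~\ref{as:two}.
\begin{enumerate}
\item[(a)] If $W$ is symmetric, then at the fixed point associated with any strict saddle, the Jacobian of \eqref{eq:frozen} has a real eigenvalue greater than $1$.
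\item[(b)] If $W$ is not symmetric, there is a problem with $p=q=2$ for which $x=0$ is the unique global maximizer of $\Phi$ and $(\bu,\bd)=0$ is locally exponentially stable.
\end{enumerate}
In particular, for every nonsymmetric $W$ there is a problem on which Algorithm~\ref{alg}, modified to use $\tau_b\equiv1$, converges to the global maximizer whenever $\|\bu_0\|$ and $\sigma$ are small enough.
\end{theorem}

In these examples the problem is chosen after the stepsizes. A tuned method excludes them by choosing its stepsizes after the problem, which a parameter-free method cannot do at initialization.

\section{Conclusions and Limitations}

A single-loop decentralized bilevel method can reach second-order stationarity in $\tO(\epsilon^{-2})$ rounds without knowing any constant. Our analysis needs exact derivatives, strongly convex lower-level functions and a common round counter. The exponent $c$ is large and has not been optimized, and we report no experiments. The guarantee covers most iterates but does not supply a stopping rule. We do not know whether the accelerated order $\epsilon^{-7/4}$ can be attained for second-order stationarity under the same restrictions.

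\appendix

\section{Additional Discussion on Related Works}\label{app:related}

\textbf{Algorithmic Ingredients.} Separating timescales through different powers of an accumulator is the idea of TiAda \cite{tiada}. Agreeing on stepsizes by taking an extremum over neighbors appears in \cite{kuruzov}. The schedule $\tau_b$ is in the spirit of universal restart schedules \cite{luby}, although our method never restarts. Comparing two trajectories to bound the set of unsuccessful kicks is due to Jin et al.\ \cite{jin}. Lemma~\ref{lem:escape} carries that comparison through the lower-level, consensus and tracking dynamics.

\textbf{Asymptotic Saddle Avoidance.} For single-level problems, avoidance is known for gradient descent \cite{lee}, AdaGrad \cite{anton}, a line-search method \cite{musat}, and gradient tracking with small stepsizes under conditions on the weights \cite{danesh}. Spurious attractors are familiar in games \cite{dask}. The elimination used for Theorem~\ref{thm:network}(a) extends Griewank's eigenvalue equation for one-shot design optimization \cite{griewank} to networks.

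\section{Proof Sketch}

\textbf{Step 1.} The errors in a Lyapunov inequality add up to a power of $\log m$, where $m$ is the largest level. This gives $m^2\le Cm^{3/2}\log^3m$, so the levels are bounded (Lemma~\ref{lem:energy}).

\textbf{Step 2.} In a slow block, the difference of two trajectories follows gradient descent on a quadratic, up to an error. That error is controlled mainly by the velocity of the difference, which is small when the curvature is small (Lemma~\ref{lem:escape}).

\textbf{Step 3.} Slow enough blocks recur after polylogarithmically many blocks. If such a block starts at curvature $-\nu$ and is long enough, the iterates move a distance of about $\nu$. The budget \eqref{eq:move} then bounds the average of $\nu^2$.

\section{Proofs of Supporting Lemmas}

We often use the following consequence of Young's convolution inequality. If nonnegative sequences satisfy $a_{k+1}\le\lambda a_k+b_k$ with $0\le\lambda<1$, then
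\begin{equation}\label{eq:filter}
\|a\|_{\ell_j}\le\frac{a_0+\|b\|_{\ell_j}}{1-\lambda},\qquad j\in\{1,2,\infty\}.
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:one}, $\|v^*\|\le C$, the maps $u^*$, $\Phi$ and $\nabla\Phi$ are $C$-Lipschitz, and
\begin{equation}\label{eq:lip}
\|g_i(u)-g_i(u')\|\le C(1+\|v'\|)\|u-u'\|.
\end{equation}
If Assumption~\ref{as:two} also holds, then the Jacobian $Dg_i$ satisfies \eqref{eq:lip} too, $u^*$ is continuously differentiable, and $\nabla^2\Phi$ and $\nu$ are $C$-Lipschitz.
\end{lemma}

\begin{proof}
Both $g_i$ and $Dg_i$ are affine in $v$. The coefficient of $v$ is bounded and Lipschitz in $(x,y)$, and the remaining term is Lipschitz. This gives both forms of \eqref{eq:lip}.

Put $H=\nabla^2_{yy}l$ and $B=\nabla^2_{xy}l$ at $(x,y^*(x))$. Then $Dy^*=-H^{-1}B^\top$ is bounded. Hence $v^*$ and $\nabla\Phi$ are sums of products of bounded Lipschitz maps.

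Under Assumption~\ref{as:two}, let $Q_i$ be the Hessian of $f_i-\langle v,\nabla_yl_i\rangle$ in $(x,y)$, and let $H_i,B_i$ be the local versions of $H,B$, all at $u^*(x)$. Then
\begin{equation}\label{eq:G}
Dg_i=\begin{pmatrix}Q_{i,xx}&Q_{i,xy}&-B_i\\ B_i^\top&H_i&0\\ -Q_{i,yx}&-Q_{i,yy}&H_i\end{pmatrix}.
\end{equation}
Differentiating \eqref{eq:hyper} and eliminating $Dy^*$ and $Dv^*$ gives
\begin{equation}\label{eq:hess}
\nabla^2\Phi=P^\top\bar QP,\qquad P=\begin{pmatrix}I\\-H^{-1}B^\top\end{pmatrix}.
\end{equation}
This is again a product of bounded Lipschitz maps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}

Fix $T$. Let $m=\max_im_{i,T}$ and $\ell=\log_2m\ge1$. Sums run over $0\le t\le T$. Let $\bxi_t$ be the kick in round $t$, so that $\sum_t\|\bxi_t\|\le C$. With $h_{i,t}=\eta_{i,t}s_{i,t}$, we have $\bu_{t+1}=W_t\bu_t-\bh_t+\bxi_{t+1}$.

\textbf{Part I: Movement and consensus.} Since $m_{i,t}^2\ge a_{i,t}$,
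\[
\|h_{i,t}\|^2\le\beta_{i,t}^2\|s_{i,t}\|^2\le\frac{a_{i,t}-a_{i,t-1}}{a_{i,t}}\le1 .
\]
The fractions sum to at most $\ln a_{i,T}\le2\ell$. Apply \eqref{eq:filter} to $\|\bu_{t+1}^\perp\|\le\rho\|\bu_t^\perp\|+\|\bh_t\|+\|\bxi_{t+1}\|$, and use $\bu_{t+1}-\bu_t=(W_t-I)\bu_t^\perp-\bh_t+\bxi_{t+1}$. With $\omega_t:=\sum_i\beta_{i,t}^2\|s_{i,t}\|^2+\|\bu_t^\perp\|^2$, we get
\begin{equation}\label{eq:omega}
\omega_t\le C,\qquad \sum_t\big(\omega_t+\|\bu_{t+1}-\bu_t\|^2\big)\le C\ell .
\end{equation}

\textbf{Part II: Unsynchronized rounds.} Let $S$ be a nonempty proper set of agents. If $w_{ij,t}=0$ for all $i\notin S$ and $j\in S$, double stochasticity gives $W_t\one_S=\one_S$. This contradicts $\rho<1$. Hence, while the largest level is unchanged, it reaches a new agent in every round until all agents have it. The largest level is nondecreasing and takes at most $\ell$ values. So at most $n\ell$ rounds are unsynchronized.

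\textbf{Part III: Descent.} Let $e^y=\bar y-y^*(\bar x)$ and $e^v=\bar v-v^*(\bar x)$. Compare $g_i(u_i)$ with $g_i(u^*(\bar x))$, and use \eqref{eq:hyper}, \eqref{eq:track} and $\|v^*\|\le C$. This gives
\begin{equation}\label{eq:means}
\begin{aligned}
\bar s^x&=\nabla\Phi(\bar x)+O(\|e^y\|+\|e^v\|+\|\bu^\perp\|),\\
\bar s^y&=H'e^y+O(\|\bu^\perp\|),\\
\bar s^v&=H''e^v+O(\|e^y\|+\|\bu^\perp\|).
\end{aligned}
\end{equation}
Here $H'=\int_0^1\nabla^2_{yy}l(\bar x,y^*(\bar x)+\theta e^y)\,d\theta$ and $H''=\frac1n\sum_i\nabla^2_{yy}l_i(x_i,y_i)$. Both lie between $\mu I$ and $LI$. No bound on $v_i$ has been used.

Consider a synchronized round, and let $\bar u^+=\bar u-\eta\bar s$ be the next average before any kick. The points $y^*(\bar x)$ and $v^*(\bar x)$ move by at most $C\alpha\|\bar s^x\|$. Since $\alpha^2/\beta=\beta^2$, Young's inequality gives
\[
C\|e\|\big(\alpha\|\bar s^x\|+\beta\|\bu^\perp\|\big)\le\tfrac12\mu\beta\|e\|^2+C\omega_t\qquad\text{for }e\in\{e^y,e^v\}.
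\]
Every term that is quadratic in the step is at most $C\omega_t$. Smoothness of $\Phi$, expansion of the squares and \eqref{eq:means} therefore yield
\begin{align*}
\Phi(\bar x^+)&\le\Phi(\bar x)-\tfrac\alpha2\|\nabla\Phi(\bar x)\|^2+C\beta(\|e^y\|^2+\|e^v\|^2)+C\omega_t,\\
\|e^{v,+}\|^2&\le(1-\mu\beta)\|e^v\|^2+C\beta\|e^y\|^2+C\omega_t,\\
\|e^{y,+}\|^2&\le(1-\mu\beta)\|e^y\|^2+C\omega_t .
\end{align*}
These inequalities need no smallness of $\beta$ beyond $\beta\le1$. Define
\[
V=\Phi(\bar x)-\Phi^*+C_v\|e^v\|^2+C_y\|e^y\|^2,\qquad R=\|\nabla\Phi(\bar x)\|^2+\|e^y\|^2+\|e^v\|^2 .
\]
Choosing first $C_v$ and then $C_y$ large enough in $[1,C]$ gives $V^+\le V-\frac\alpha2R+C\omega_t$.

Since $\Phi$ and $u^*$ are Lipschitz, moving $\bar u$ by a vector $w$ with $\|w\|\le2$ increases $V$ by at most $C\|w\|(1+\sqrt V)$. We use this bound for the kicks and for the unsynchronized rounds. Let $V_{\max}=\max_{t\le T+1}V_t$. Telescoping gives $V_{\max}\le C\ell(1+\sqrt{V_{\max}})$, and hence
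\[
V_{\max}\le C\ell^2,\qquad \sum_{t\text{ synchronized}}\alpha_tR_t\le C\ell^2 .
\]
In synchronized rounds, $\tau(t)^{-3/2}\le m^{3/2}\alpha_t$. In the other rounds, $R_t\le C+V_{\max}$. Thus
\begin{equation}\label{eq:R}
\sum_t\tau(t)^{-3/2}R_t\le C\ell^3m^{3/2}.
\end{equation}

\textbf{Part IV: The levels are bounded.} We have $\|v_{i,t}\|\le\|v^*\|+\|e_t^v\|+\|\bu_t^\perp\|\le C\ell$. By \eqref{eq:track} and \eqref{eq:lip},
\[
\|\bs_{t+1}^\perp\|\le\rho\|\bs_t^\perp\|+C\ell\|\bu_{t+1}-\bu_t\| .
\]
So \eqref{eq:filter} and \eqref{eq:omega} give $\sum_t\|\bs_t^\perp\|^2\le C\ell^3$. Also, $\|\bar s_t\|^2\le C(R_t+\omega_t)$ by \eqref{eq:means}. Together with \eqref{eq:R}, this gives
\begin{equation}\label{eq:S}
\sum_t\tau(t)^{-3/2}\|\bs_t\|^2\le C\ell^3m^{3/2}.
\end{equation}
The level rule implies $m\le2\max_i\sqrt{a_{i,T}}$ by induction. Since $\tau^{-2}\le\tau^{-3/2}$, we conclude that $m^2\le C\ell^3m^{3/2}$. As $\ell^3\le Cm^{1/4}$, it follows that $m\le C$, uniformly in $T$. Substituting this into Part II, the bound on $V_{\max}$, \eqref{eq:omega}, \eqref{eq:R} and \eqref{eq:S} proves the lemma. \qed

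\subsection{Proof of Lemma~\ref{lem:escape}}

Let $A=\nabla^2\Phi(x^\circ)$ and $z=1+\alpha\nu$. Take $C_1$ large enough that $\alpha\|A\|\le1$, $\beta L\le1$ and $\varrho\le1$. The constants $C$ below do not depend on $C_1$. Note that $\alpha\nu(K+1)\le3\iota$. For a sequence $w_0,\dots,w_K$, define
\[
|w|:=\sum_{k=0}^Kz^{-k}\|w_k\| .
\]
Since $z\ge1$, the $\ell_1$ form of \eqref{eq:filter} also holds in this norm.

Let $\Delta$ denote the difference between the two trajectories, and let $G=\operatorname{diag}(Dg_i(u^*(x^\circ)))$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:rem}
\Delta\bg_k=G\Delta\bu_k+\zeta_k,\qquad \|\zeta_k\|\le C\varrho\|\Delta\bu_k\| .
\end{equation}
Define
\[
\chi=\Delta\bar x,\qquad \phi^y=\Delta\bar y-Dy^*(x^\circ)\chi,\qquad \phi^v=\Delta\bar v-Dv^*(x^\circ)\chi,\qquad \psi=\Delta\bar s^x-A\chi,
\]
and put
\[
X=|\Delta\bar s^x|,\qquad Y=|\phi^y|+|\phi^v|+|\Delta\bu^\perp|+|\zeta| .
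\]

\textbf{Part I: The fast variables.} Differentiating \eqref{eq:hyper} shows that the average of the blocks of $G$ maps $Du^*(x^\circ)\chi$ to $(A\chi,0,0)$. Write $\pi_k=\|\Delta\bu_k^\perp\|+\|\zeta_k\|$ and $H=\nabla_{yy}^2l(x^\circ,y^*(x^\circ))$. Then \eqref{eq:track}, \eqref{eq:G} and \eqref{eq:rem} give
\begin{equation}\label{eq:dmeans}
\psi=O(\|\phi^y\|+\|\phi^v\|+\pi),\qquad \Delta\bar s^y=H\phi^y+O(\pi),\qquad \Delta\bar s^v=H\phi^v+O(\|\phi^y\|+\pi).
\end{equation}
In particular, $|\psi|\le CY$. Since $\Delta\bar u_{k+1}=\Delta\bar u_k-\eta\Delta\bar s_k$,
\begin{align*}
\|\phi^y_{k+1}\|&\le(1-\mu\beta)\|\phi^y_k\|+C\beta\pi_k+C\alpha\|\Delta\bar s_k^x\|,\\
\|\phi^v_{k+1}\|&\le(1-\mu\beta)\|\phi^v_k\|+C\beta(\|\phi^y_k\|+\pi_k)+C\alpha\|\Delta\bar s_k^x\| .
\end{align*}
The initial values are $O(r)$, and $\alpha/\beta=\sqrt\beta$. Hence
\begin{equation}\label{eq:phi}
|\phi^y|+|\phi^v|\le C\big(r/\beta+\sqrt\beta X+|\Delta\bu^\perp|+|\zeta|\big).
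\end{equation}
Next, $\Delta\bu_0^\perp=0$, $\Delta\bs_0=O(r)$, and $\Delta\bu_{k+1}-\Delta\bu_k=(W_k-I)\Delta\bu_k^\perp-\eta\Delta\bs_k$. The consensus and tracking recursions, with \eqref{eq:rem}, give
\begin{equation}\label{eq:perp}
|\Delta\bu^\perp|\le C\beta|\Delta\bs|,\qquad |\Delta\bs^\perp|\le C\big(r+\beta|\Delta\bs|+|\zeta|\big).
\end{equation}
Combining \eqref{eq:dmeans}--\eqref{eq:perp} yields $|\Delta\bs|\le C(X+r/\beta+|\zeta|+\beta|\Delta\bs|)$. For large $C_1$, the last term is absorbed on the left. Substituting back into \eqref{eq:perp} and \eqref{eq:phi}, and using $|\zeta|\le C\varrho(|\chi|+Y)$, we obtain
\begin{equation}\label{eq:Y}
Y\le C\big(r/\beta+\sqrt\beta X+\varrho|\chi|+\varrho Y\big).
\end{equation}

\textbf{Part II: The slow variable.} We have $\chi_{k+1}=(I-\alpha A)\chi_k-\alpha\psi_k$ and $\chi_0=re$. Therefore
\begin{equation}\label{eq:duhamel}
\chi_k=z^kre-\alpha\sum_{j<k}(I-\alpha A)^{k-1-j}\psi_j .
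\end{equation}
Because $-\nu$ is the smallest eigenvalue of $A$, we have $\|I-\alpha A\|=z$. Thus
\begin{equation}\label{eq:chi}
z^{-k}\|\chi_k-z^kre\|\le\alpha|\psi|,\qquad \alpha|\chi|\le\frac{3\iota}\nu\,(r+\alpha|\psi|).
\end{equation}
Treating the negative and the nonnegative eigenvalues separately gives
\[
\|\alpha A(I-\alpha A)^j\|\le\alpha\nu z^j+\frac1{j+1}.
\]
After multiplication by $z^{-j}$, these bounds sum over $j<K$ to at most $3\iota+1+\ln K\le5\iota$. Apply $A$ to \eqref{eq:duhamel}, and use $\Delta\bar s^x=A\chi+\psi$. This gives
\begin{equation}\label{eq:X}
\alpha X\le3\iota r+6\iota\,\alpha|\psi| .
\end{equation}

\textbf{Part III: Conclusion.} Multiply \eqref{eq:Y} by $\alpha$ and insert \eqref{eq:chi}, \eqref{eq:X} and $|\psi|\le CY$. Since $\nu\le C$,
\[
\alpha Y\le C\iota\Big(\sqrt\beta+\frac\varrho\nu\Big)(r+\alpha Y)\le\frac{2C}{C_1}(r+\alpha Y).
\]
For $C_1$ a large enough absolute power of $\Gamma$, this implies $\alpha|\psi|\le r/2$. Also, $z^K\ge2^\iota$ because $\alpha\nu\le1$. By \eqref{eq:chi},
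\[
2^{\iota-1}r\le\|\chi_K\|\le2\varrho\le2,
\]
which is the claim. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\subsection{Notation}

Fix $T$. Let $b_T\le T$ be the block containing round $T-1$, let $N=N_{b_T}$, and let $t_b$ be the first round of block $b$. From $T>\sum_{b<b_T}b^{1/3}$ we get
\[
b_T\le3T^{3/4},\qquad N\le3T^{1/4}.
\]
By \eqref{eq:move}, $\sum_{t<T}\|\bu_t^\perp\|^2\le C$ and $\sum_{t<T}\|\bu_t^\perp\|\le C\sqrt T$. Since $\nabla\Phi$ and $\nu$ are Lipschitz, it suffices to prove both parts of the theorem for $\bar x_t$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

At most $b_T/4^j$ of the first $b_T$ blocks have $\tau_b=2^j$. Hence
\[
\sum_{t<T}\tau(t)^{3/2}\le Nb_T\sum_{j\ge0}2^{-j/2}\le CT .
\]
The Cauchy--Schwarz inequality and \eqref{eq:resid} give $\sum_{t<T}\|\nabla\Phi(\bar x_t)\|\le C\sqrt T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

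Set
\[
\iota=\log_2\frac{4np(T+1)^5}{\sigma\delta},
\]
and let $\tC$ denote quantities bounded by an absolute power of $\Gamma\iota$. Let $\tau_*$ be the least power of two that is at least $(C_1\iota)^2$. Call a block $b\le b_T$ a \emph{test block} if $\tau_b=\tau_*$. The first index with $\tau_b=\tau_*$ is $\tau_*^2$, and consecutive such indices differ by at most $2\tau_*^2\le\tC$.

For a test block $b$, let $x_b^\circ$ be the average of the $x$-variables just before its kick. Put
\[
\nu_b=\nu(x_b^\circ),\qquad m_b=\max_im_{i,t_b-1},\qquad \beta_b=\frac1{\tau_*m_b},\qquad \alpha_b=\beta_b^{3/2}.
\]
Then $\beta_b\le(C_1\iota)^{-2}$, and $\alpha_b\ge1/\tC$ by Lemma~\ref{lem:energy}. If $\nu_b>0$, define $K_b$ and $\varrho_b$ as in Lemma~\ref{lem:escape}. Call the block \emph{long} if $\nu_b>0$ and $K_b<N_b$. All these quantities are determined before the kick.

\textbf{Part I: Kicks rarely fail.} Condition on the past at the start of a long test block. Run \eqref{eq:frozen} from the kicked state, with stepsizes $\alpha_b,\beta_b$ and the mixing matrices of this block. Say that the kick \emph{fails} if this trajectory is within $\varrho_b$ of $\one\otimes u^*(x_b^\circ)$ for all $0\le k\le K_b$.

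Since $K_b+1\le N_b\le T$, Lemma~\ref{lem:escape} applies. It shows that the closed set of failing kicks meets every line parallel to $w=\one\otimes e$ in a set of length at most $4\cdot2^{-\iota}\|w\|$. The kick is uniform on a cube in $\R^{np}$ of side $h=2\sigma/(b^2\sqrt p)$. The orthogonal projection of this cube along $w$ has volume $h^{np-1}\|w\|_1/\|w\|$, and $\|w\|_1\le n\sqrt p$. By Fubini's theorem, the kick fails with probability at most
\[
\frac{4\cdot2^{-\iota}n\sqrt p}{h}=\frac{2npb^2}{\sigma}\,2^{-\iota}\le\frac{\delta}{2(T+1)^3}.
\]
Take a union bound over $b\le T$ and then over $T$. With probability at least $1-\delta$, no kick of a long test block fails, for any $T$. We work on this event.

\textbf{Part II: Curvature at the test blocks.} Call a test block \emph{steady} if $m_{i,t}=m_b$ for all agents throughout the block. There are three cases.

\emph{Case 1: the block is not steady.} It then contains an unsynchronized round or an increase of the largest level. By Lemma~\ref{lem:energy}, there are at most $C$ such blocks. They contribute at most $C$ to $\sum_b\nu_b^2$.

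\emph{Case 2: the block is not long.} Then $\nu_b=0$ or $N_b\le K_b\le2\iota/(\alpha_b\nu_b)$. In both cases $\nu_b^2\le\tC b^{-2/3}$. These blocks contribute at most $\tC b_T^{1/3}\le\tC N$.

\emph{Case 3: the block is steady and long.} The algorithm then follows the frozen trajectory, whose kick did not fail. So for some $k\le K_b<N_b$,
\[
\varrho_b<\|\bu_{t_b+k}-\bu_{t_b}\|+\|\bu_{t_b}-\one\otimes u^*(\bar x_{t_b})\|+Cb^{-2}.
\]
Since $\nu_b=C_1\iota\varrho_b$, the Cauchy--Schwarz inequality gives
\[
\nu_b^2\le\tC\Big(N\sum_{t\text{ in block }b}\|\bu_{t+1}-\bu_t\|^2+\|\bu_{t_b}-\one\otimes u^*(\bar x_{t_b})\|^2+b^{-4}\Big).
\]
By \eqref{eq:move}, \eqref{eq:resid} and $\tau(t_b)=\tau_*\le\tC$, these blocks also contribute at most $\tC N$.

Altogether,
\begin{equation}\label{eq:test}
\sum_{\text{test blocks}}\nu_b^2\le\tC N .
\end{equation}

\textbf{Part III: All rounds.} The blocks $b<\tau_*^2$ contain at most $\tC N$ rounds, and in each of them $\nu\le C$. Assign every other round $t<T$ to the last test block that starts no later than $t$. The rounds assigned to $b$ form an interval $I_b$ that starts at $t_b$ and has length at most $\tC N$. Since $\nu$ is Lipschitz, every $t\in I_b$ satisfies
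\[
\nu(\bar x_t)^2\le\tC\Big(\nu_b^2+b^{-4}+N\sum_{k\in I_b}\|\bu_{k+1}-\bu_k\|^2\Big).
\]
The intervals are disjoint. Summing over $t$ and $b$, and using \eqref{eq:test} and \eqref{eq:move}, gives
\[
\sum_{t<T}\nu(\bar x_t)^2\le\tC N^2\le\tC\sqrt T .
\]
Finally, $\iota\le C\ln(3pT/(\sigma\delta))$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

(a) Work on the event of Theorem~\ref{thm:main}(b). By Markov's inequality, the fraction of rounds in which some agent violates one of the two conditions is at most
\[
\frac{2\Gamma^c}{\epsilon\sqrt T}\ln^c\frac{3pT}{\sigma\delta}.
\]
For a large enough absolute $c'$, this is at most $1/10$ on the stated range of $T$.

(b) In synchronized rounds, $\|\bar x_{t+1}-\bar x_t\|\le\tau(t)^{-3/2}\|\bs_t\|+\|\bxi_{t+1}\|$. Lemma~\ref{lem:energy} therefore gives
\[
\sum_t\big(\|\nabla\Phi(\bar x_t)\|\,\|\bar x_{t+1}-\bar x_t\|+\|\bar x_{t+1}-\bar x_t\|^2\big)<\infty .
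\]
So $\|\nabla\Phi(\bar x_t)\|^2$ has bounded variation and converges. Its limit is $0$ by Theorem~\ref{thm:main}(a).

The sequence $\bar x_t$ is bounded by coercivity, and its steps tend to $0$. Its limit set is thus a connected set of stationary points. These points are isolated, so $\bar x_t$ converges. By \eqref{eq:move}, all $x_{i,t}$ have the same limit. Theorem~\ref{thm:main}(b), with $\delta\downarrow0$, shows that $\nu$ vanishes at this limit almost surely. The Hessian there is nonsingular, hence positive definite. \qed

\section{Proofs of Proposition~\ref{prop:ada} and Theorem~\ref{thm:network}}

Both constructions use quadratic $f_i$ and $l_i$ for which $\Phi$ is negative definite. To meet Assumptions~\ref{as:one} and~\ref{as:two}, replace $f_i$ by $\varphi f_i-(1-\varphi)$. Here $\varphi(x,y)\in[0,1]$ is smooth, compactly supported and equal to $1$ near the origin. The iteration near the origin is unchanged, and $0$ remains the unique global maximizer of $\Phi$.

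\subsection{Proof of Proposition~\ref{prop:ada}}

Let $\alpha=\gamma/m_0^2$ and $\beta=\gamma/m_0$. Take
\[
W=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix},\qquad f_1=-\frac{x^2}{\alpha},\qquad f_2=\frac{x^2}{2\alpha},\qquad l_1=l_2=\frac{y^2}{2\beta}.
\]
Then $\|W-\mathbf J\|_2=1/2$ and $\Phi(x)=-x^2/(4\alpha)$. Near the origin the projection is inactive. So $\bu_{t+1}=M_t\bu_t$, where $M_t$ depends continuously on the accumulators.

When all accumulators equal $m_0$, this map sends $y$ and $v$ to $0$ and $\bx$ to $W\operatorname{diag}(3,0)\bx$. Its spectral radius is $3/4$. Hence there are a norm and a number $m_1>m_0$ such that $\|M_t\|\le0.9$ whenever all accumulators lie in $[m_0,m_1]$.

Averaging neither raises the largest accumulator nor lowers the smallest. Each round raises the largest squared accumulator by at most a constant times $\|\bu_t\|^2$. For small $\|\bu_0\|$, induction shows that the accumulators stay in $[m_0,m_1]$ and that $\|\bu_t\|\le0.9^t\|\bu_0\|$. \qed

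\subsection{Proof of Theorem~\ref{thm:network}(a)}

The fixed point associated with a strict saddle $x^\circ$ is $\bu^\circ=\one\otimes u^*(x^\circ)$, $\bd^\circ=-\bg(\bu^\circ)$. Let $G=D\bg(\bu^\circ)$, and let $\mathbf H,\mathbf B,\mathbf Q$ collect the agents' blocks in \eqref{eq:G}. The Jacobian of \eqref{eq:frozen} is
\[
(\bu,\bd)\mapsto\big(W\bu-\eta(\bd+G\bu),\ W\bd+(W-I)G\bu\big).
\]
For real $z>1$, put $\Lambda=(zI-W)^2/(z-1)$, which is symmetric and positive definite. Suppose that $\bu\ne0$ solves $\Lambda\bu+\eta G\bu=0$. Then $\bd=(zI-W)^{-1}(W-I)G\bu$ has mean zero, and $(\bu,\bd)$ is an eigenvector for $z$.

Set $E=(\Lambda/\beta+\mathbf H)^{-1}$. Eliminating the $y$- and $v$-components reduces the equation to $M(z)\bx=0$, where
\[
M(z)=\frac\Lambda\alpha+\begin{pmatrix}I\\-E\mathbf B^\top\end{pmatrix}^{\!\top}\mathbf Q\begin{pmatrix}I\\-E\mathbf B^\top\end{pmatrix}.
\]
This matrix is symmetric and continuous in $z$. It is positive definite for large $z$, since $\|E\|\le1/\mu$.

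Now take $\bx=\one\otimes e$ with $e^\top\nabla^2\Phi(x^\circ)e<0$, put $\by=-E\mathbf B^\top\bx$, and let $z\downarrow1$. The vector $\Lambda\by=-\beta(\mathbf B^\top\bx+\mathbf H\by)$ stays bounded, so $\by^\perp\to0$. Averaging the same identity gives $\bar y\to-H^{-1}B^\top e$. By \eqref{eq:hess},
\[
\bx^\top M(z)\bx\to n\,e^\top\nabla^2\Phi(x^\circ)e<0 .
\]
Therefore $M(z)$ is singular for some $z>1$. \qed

\subsection{Proof of Theorem~\ref{thm:network}(b)}

The idea is that an asymmetric network rotates the average step of $x$. The lag of the lower level then turns this rotation into ascent.

\textbf{Part I: The instance.} On $\one^\perp$, write $I-W=F_s+F_a$ with $F_s$ symmetric and $F_a$ antisymmetric. Then $F_s\succ0$ and $F_a\ne0$. The antisymmetric part of $(I-W)^2$ is $F_sF_a+F_aF_s$, which is nonzero, as one sees in an eigenbasis of $F_s$. Let $Z$ equal $(I-W)^{-2}$ on $\one^\perp$ and $0$ on $\one$. Since $Z$ is not symmetric, there are $\mathsf a,\mathsf b\in\one^\perp$ with $\mathsf a^\top Z\mathsf b\ne\mathsf b^\top Z\mathsf a$.

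For positive $\kappa,c_0,c_1,\theta$ to be chosen, define
\begin{gather*}
S_i=\begin{pmatrix}\mathsf a_i&\mathsf b_i\\\mathsf b_i&-\mathsf a_i\end{pmatrix},\qquad l_i=\frac\theta{2\beta}\|y-x\|^2,\\
f_i=\frac1{2\alpha}\Big(\kappa\,x^\top S_ix-\theta c_0\|x\|^2-\theta c_1x^\top(x-y)\Big).
\end{gather*}
Then $\sum_iS_i=0$ and $\Phi(x)=-\theta c_0\|x\|^2/(2\alpha)$. Measure $v$ and $g_i^v$ in units of $\beta c_1/(2\alpha)$. In these units,
\[
\alpha g_i^x=\kappa S_ix-\theta\Big[c_0x+c_1\Big(x-\frac{y+v}2\Big)\Big],\qquad \beta g_i^y=\theta(y-x),\qquad \beta g_i^v=\theta(v-x).
\]
Absorb the stepsizes into $\bd$ and $\bs$. Iteration \eqref{eq:frozen} is then linear, with matrix $J_0+\theta J_1$.

\textbf{Part II: The iteration at $\theta=0$.} Write $S=\operatorname{diag}(S_i)$. The three variables decouple. The consensus states with $\bs=0$ form a six-dimensional space of fixed points. At $\kappa=0$, all other eigenvalues are eigenvalues of $W$ on $\one^\perp$. So for small $\kappa$, the eigenvalue $1$ of $J_0$ is semisimple of multiplicity six, and the rest of the spectrum lies in the open unit disk. Let $\Pi=\lim_tJ_0^t$ be the spectral projection.

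To compute $\Pi$, start the $x$-block from $\bx_0=\one\otimes\chi_0$ and $\bd_0=0$, and let $\one\otimes\chi$ be the limit of $\bx_t$. Sum the recursions $\bs_{t+1}=W\bs_t+\kappa S(\bx_{t+1}-\bx_t)$ and $\bx^\perp_{t+1}=W\bx_t^\perp-\bs_t^\perp$ over $t\ge0$. Since $\bs_0=\kappa S\bx_0$, this gives
\[
(I-W)\sum_t\bs_t=\kappa S(\one\otimes\chi),\qquad \sum_t\bx_t^\perp=-\kappa ZS(\one\otimes\chi).
\]
Moreover, $\chi-\chi_0=-\sum_t\bar s_t$ and $\bar s_t=\frac\kappa n\sum_iS_ix_{i,t}^\perp$. Hence
\[
U\chi=\chi_0,\qquad U:=I-\frac{\kappa^2}n\sum_{i,j}Z_{ij}S_iS_j=\begin{pmatrix}U_1&-U_2\\U_2&U_1\end{pmatrix},
\]
where $U_2=\frac{\kappa^2}n(\mathsf a^\top Z\mathsf b-\mathsf b^\top Z\mathsf a)\ne0$. Fix $\kappa$ small enough that also $U_1>0$. We identify $\R^2$ with $\mathbb C$ and $U$ with $U_1+\mathrm iU_2$.

\textbf{Part III: Small $\theta$.} By first-order perturbation of a semisimple eigenvalue \cite[Chapter II]{kato}, the six eigenvalues near $1$ are $1+\theta\lambda+o(\theta)$. Here $\lambda$ ranges over the eigenvalues of $\Pi J_1$ on the fixed space. On that space the $\theta$-terms are the same for all agents, so they do not affect $\bd$. Thus $\Pi J_1$ acts by
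\[
(\chi,y,v)\mapsto\Big(U^{-1}\Big[c_0\chi+c_1\Big(\chi-\frac{y+v}2\Big)\Big],\ \chi-y,\ \chi-v\Big).
\]
Up to conjugation, its eigenvalues are $-1$ and the roots of
\[
U\lambda^2+(U-c_1-c_0)\lambda-c_0=0 .
\]
Because $U_2\ne0$, we can choose $c_1$ with $U_1<c_1<|U|^2/U_1$. As $c_0\downarrow0$, one root tends to $c_1/U-1$, and the other equals $c_0/(U-c_1)+o(c_0)$. Both have negative real part for small $c_0>0$. Fix such a $c_0$. For small $\theta>0$, the spectral radius of $J_0+\theta J_1$ is then less than $1$. This proves (b).

For the last assertion of the theorem, take $\beta=1/2$ and $\alpha=\beta^{3/2}$. With $\tau_b\equiv1$, Algorithm~\ref{alg} follows this stable linear iteration, driven by the kicks, as long as the iterates are near $0$ and all $a_{i,t}\le4$. Along that iteration, $\sum_t(\|\bu_t\|^2+\|\bs_t\|^2)$ is at most a constant times $\|\bu_0\|^2+\sigma^2$. If $\|\bu_0\|$ and $\sigma$ are small, both conditions therefore hold forever, and $\bu_t\to0$. \qed

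\end{document}
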